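\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\dS}{d_{\mathrm{SRVT}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
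\newtheorem{definition}[theorem]{Definition}

\title{Beyond convex loops: The sharp H\"older exponent $2/3$ for lifting Wasserstein-Fisher-Rao to the Square Root Velocity distance on space curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristinelli and Iglesias recently proved that the square root velocity (SRVT) distance between convex plane loops equals the Wasserstein--Fisher--Rao (WFR) distance between their length measures. Convex loops thus form an isometric section of the map sending a loop to its length measure. In this paper, we determine how much of this result can be carried over to loops of unit length in $\R^d$, $d\ge3$, when any class of loops may take the place of the convex ones. We show that an $\alpha$-H\"older section exists if and only if $\alpha\le 2/3$. More precisely, if $\omega(t)/t$ is nonincreasing and $\omega(t)/\sqrt t$ is nondecreasing, a section with modulus of continuity $O(\omega)$ exists exactly when $\int_0^1\omega(t)^2t^{-7/3}\dd t=\infty$. In that case, the excess of the SRVT distance over the WFR distance $t$ can be kept below any prescribed positive multiple of $\omega(t)$. In particular, every finite family of length measures lifts with distortion arbitrarily close to one, although no Lipschitz section exists. The lower bound follows pairs of nearby tangents while the pieces of a Cantor measure are exchanged. The construction uses words that are nearly invariant, in edit distance, under all permutations of their alphabet.
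\end{abstract}

\section{Introduction}
The square root velocity transformation (SRVT) of \cite{SKJJ} compares two curves through an $L^2$ norm, minimized over reparametrizations. This minimization is the difficult part of elastic shape analysis, and it is natural to look for situations in which a convex problem can replace it. A candidate is provided by the length measure, which records how much length a curve spends in each direction. The Wasserstein--Fisher--Rao (WFR) distance \cite{LMS} between two length measures is the value of a convex problem, and it is always a lower bound for the SRVT distance.

For surfaces, the analogous lower bound is an equality, as shown by Bauer, Hartman and Klassen \cite{BHK,HBK}. For curves it is not, because the length measure forgets the order in which the directions are visited. In the plane, convexity supplies an order. Every nonzero measure on the circle with vanishing first moment is the length measure of a convex loop \cite{CP}, and Cristinelli and Iglesias \cite{CI} proved that the two distances coincide on such loops. This allows them to pose shape optimization problems directly on measures, since the shape recovered from a measure depends on it isometrically.

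Both distances are defined in the same way for curves in $\R^d$, and every nonzero measure on the sphere with vanishing first moment is still a length measure. The order of the directions, however, now has to be chosen. This leads to the question studied here: can one assign a loop to each measure so that the equivalence of \cite{CI} persists, exactly or up to a constant, and if not, how small can the loss be?

Related selection problems are known in balanced optimal transport. Li and Anantharam \cite{LA} ask for random variables with prescribed laws that are nearly optimally coupled in pairs. For the cost $|x-y|^q$ on $\R^n$, $n\ge2$, they show that a bounded ratio is possible exactly when $q<1$. For the particular selection given by Brenier maps from the uniform measure on a convex body, the sharp H\"older exponent is found to be $1/3$ in the preprint \cite{OAI}. A basic obstruction in such problems is holonomy: a closed path of measures can permute the underlying particles, see \cite{AG,WZZ} for recent work. These results do not decide our question. In the SRVT distance the mass of a particle may vary, and the parameter may be moved by a homeomorphism chosen anew for each pair of curves. We will see that this freedom removes, up to an arbitrarily small error, every obstruction carried by finitely many measures.

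\subsection*{Contribution and outlook}
Our main result, Theorem \ref{thm:main}, answers the question in all dimensions $d\geq3$. Let $\calU$ denote the WFR distance, and let $\omega$ be positive on $(0,\infty)$, with $\omega(t)/t$ nonincreasing and $\omega(t)/\sqrt t$ nondecreasing. We prove that one can assign to each centered probability measure $\mu$ on the sphere a loop $c_\mu$ with length measure $\mu$, in such a way that $\dS(c_\mu,c_\nu)\le C\omega(\calU(\mu,\nu))$ for some $C$, if and only if
\begin{equation}\label{eq:test}
    \int_0^1\frac{\omega(t)^2}{t^{7/3}}\dd t=\infty .
\end{equation}
The best H\"older exponent therefore drops from $1$ in the plane to $2/3$ in space, and stays there in all higher dimensions. The modulus $t^{2/3}|\log t|^{-\beta}$ can be achieved precisely for $\beta\le1/2$. The negative part makes no assumption on the shape of the chosen loops. It remains true if loops are only assigned to a dense set of measures, such as the finitely supported ones or those with smooth positive densities. When \eqref{eq:test} holds, we obtain for every $\eps>0$ the stronger estimate
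\[
    \calU(\mu,\nu)\le\dS(c_\mu,c_\nu)\le\calU(\mu,\nu)+\eps\,\omega\big(\calU(\mu,\nu)\big).
\]
So the equivalence of \cite{CI} holds on a suitable class of space curves up to any prescribed additive error, but on no such class up to a multiplicative constant.

The exponent has a heuristic explanation. A rule that arranges directions at mutual distance $r$ along a loop has to change their local proportions by about $\delta/r$ when the measure moves by $\delta$. One can pay for this by stretching the curve, at cost $\delta/r$, or by matching a fraction $\delta/r$ of the length with the wrong direction, at cost $\sqrt{r\delta}$. The cheaper option is most expensive at $r=\delta^{1/3}$, where it costs $\delta^{2/3}$.

Three ideas in the construction come from other fields. Localizing a measure successively at finer scales is a standard way to build simultaneous couplings \cite{IT,LA}. The nearly invariant words are obtained by the iterated matching argument from the theory of loosely Bernoulli transformations \cite{Fel,ORW}. The harmonic weights placed on their letters are those of the embezzling states of van Dam and Hayden \cite{vDH}. We prove the versions that we need.

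The loops we construct oscillate rapidly and need not be embedded. Finitely supported measures are sent to polygons, but with far more edges than atoms. We do not address how many edges are needed for a given accuracy, which would be the relevant quantity for the sparse methods proposed in \cite{CI}.

\subsection*{Organization of the paper}
Section \ref{sec:pre} recalls the two distances and defines sections of the length measure map. In Section \ref{sec:lower} we prove that \eqref{eq:test} is necessary. Section \ref{sec:upper} contains the construction, first at one scale and then at all scales, and ends with the main theorem and its consequences in Section \ref{sec:main}. The combinatorial lemmas and an elementary fact about moduli are proved in Appendices \ref{app:words} and \ref{app:scales}.

\subsection*{Notation and standing assumptions}
We write $\T=\R/\Z$, and $\bS$ for the unit sphere of $\R^d$. Unless stated otherwise, $d\ge3$. Distances and diameters in $\bS$ are Euclidean. The cone of finite nonnegative Borel measures on $\bS$ is $\calM_+$, the total variation norm of a signed measure is $\|\mu\|$, and
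\[
    \calP^0:=\Big\{\mu\in\calM_+:\ \|\mu\|=1,\ \int x\dd\mu(x)=0\Big\}.
\]
For $X\in\R^d\setminus\{0\}$ we set $\hat X=X/|X|$, and $\hat 0$ is a fixed point of $\bS$. The identity $|X|(\hat X-\hat Y)=X-Y+(|Y|-|X|)\hat Y$ gives
\begin{equation}\label{eq:angle}
    |X|\,|\hat X-\hat Y|\le 2|X-Y| .
\end{equation}

A \emph{modulus} is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $\omega(t)/\sqrt t$ is nondecreasing, extended by $\omega(0)=0$. It is continuous and increasing, and $\omega(Lt)\le L\omega(t)$ for $L\ge1$. Throughout the paper,
\[
    r_k:=4^{-k},\qquad \eta_k:=\frac{\omega(r_k^3)}{r_k^2}.
\]
On $[r_{k+1}^3,r_k^3]$ the function $\omega(t)^2t^{-4/3}$ is comparable to $\eta_k^2$, with absolute constants. Hence \eqref{eq:test} is equivalent to $\sum_{k\ge1}\eta_k^2=\infty$.

\section{Preliminaries}\label{sec:pre}
\subsection{Square root velocity transformation}
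A \emph{loop} is a map $c\in W^{1,1}(\T,\R^d)$ with $c'\ne0$ almost everywhere. Let $\Pi$ be the group of orientation-preserving homeomorphisms of $\T$ that are absolutely continuous together with their inverses.

\begin{definition}
The square root velocity transform of a loop is $\Phi(c):=c'/\sqrt{|c'|}\in L^2(\T,\R^d)$, and
\[
    \dS(c_0,c_1):=\inf_{\phi\in\Pi}\|\Phi(c_0)-\Phi(c_1\circ\phi)\|_{L^2}.
\]
\end{definition}
Since $\Phi(c\circ\phi)=(\Phi(c)\circ\phi)\sqrt{\phi'}$, the group $\Pi$ acts by isometries of $L^2$ and $\dS$ is a pseudometric. The following fact is standard, see \cite{Bru} for open curves.

\begin{lemma}\label{lem:complete}
Every $\dS$-Cauchy sequence of loops of unit length converges to a loop of unit length.
\begin{proof}
After passing to a subsequence and reparametrizing its terms one after another, we can assume that $\Phi(c_n)\to q$ in $L^2$. Then $\|q\|_{L^2}=1$ and $\int q|q|=0$. Let $\sigma(s)=\int_0^s|q|^2$. The closed curve $s\mapsto\int_0^sq|q|$ equals $c\circ\sigma$, where $c$ is its arc-length parametrization, and $q=(c'\circ\sigma)\sqrt{\sigma'}$. The maps $\sigma_n(s)=(1-\frac1n)\sigma(s)+\frac sn$ define elements of $\Pi$. The isometries $v\mapsto(v\circ\sigma_n)\sqrt{\sigma_n'}$ of $L^2$ converge to the isometry $v\mapsto(v\circ\sigma)\sqrt{\sigma'}$ at every continuous $v$, and so at every $v$. Thus $\Phi(c\circ\sigma_n)\to q$ and $\dS(c_n,c)\to0$.
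\end{proof}
\end{lemma}

\subsection{Wasserstein-Fisher-Rao}
The metric cone over $\bS$ is $\R^d$, so the cone formulation of the WFR distance reads as follows.

\begin{definition}
The homogeneous marginals of a finite nonnegative measure $\gamma$ on $\R^d\times\R^d$ are the images of $|X|^2\gamma$ under $(X,Y)\mapsto\hat X$ and of $|Y|^2\gamma$ under $(X,Y)\mapsto\hat Y$. For $\mu,\nu\in\calM_+$, let $\Gamma(\mu,\nu)$ be the set of those $\gamma$ with homogeneous marginals $\mu$ and $\nu$, and put
\[
    \calU^2(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int|X-Y|^2\dd\gamma .
\]
\end{definition}
By \cite[Section 7]{LMS}, the infimum is attained and $\calU$ is a distance on $\calM_+$ that metrizes weak convergence. We will also work with
\[
    \langle\mu,\nu\rangle:=\max_{\gamma\in\Gamma(\mu,\nu)}\int X\cdot Y\dd\gamma=\tfrac12\big(\|\mu\|+\|\nu\|-\calU^2(\mu,\nu)\big).
\]
Coupling through the origin, applying Cauchy--Schwarz, and dilating the two factors show, respectively, that
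\begin{equation}\label{eq:bracket}
    \langle\mu,\nu\rangle\ge0,\qquad \langle\mu,\nu\rangle\le\sqrt{\|\mu\|\|\nu\|},\qquad \langle a\mu,b\nu\rangle=\sqrt{ab}\,\langle\mu,\nu\rangle\quad(a,b\ge0).
\end{equation}
In particular $\calU\le\sqrt2$ on $\calP^0$. An ordinary coupling on $\bS\times\bS$ belongs to $\Gamma(\mu,\nu)$. If $\mu$ and $\nu$ have the same mass and are concentrated on one set of diameter at most $r$, leaving their common part in place therefore gives
\begin{equation}\label{eq:tv}
    \calU^2(\mu,\nu)\le\tfrac12r^2\|\mu-\nu\| .
\end{equation}

\subsection{Length measures and sections}
\begin{definition}
The length measure of a loop $c$ is $\mu_c:=(T_c)_\#(|c'|\dd s)$, where $T_c:=c'/|c'|$. A \emph{section} over $\calX\subset\calP^0$ is a family of loops $(c_\mu)_{\mu\in\calX}$ such that $c_\mu$ has length measure $\mu$. It \emph{has modulus} $\omega$ if $\dS(c_\mu,c_\nu)\le\omega(\calU(\mu,\nu))$ for all $\mu,\nu\in\calX$.
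\end{definition}
Loops of unit length have their length measures in $\calP^0$. For every $\phi\in\Pi$, the image of $\dd s$ under $(\Phi(c_0),\Phi(c_1\circ\phi))$ lies in $\Gamma(\mu_{c_0},\mu_{c_1})$, so that
\begin{equation}\label{eq:easy}
    \calU(\mu_{c_0},\mu_{c_1})\le\dS(c_0,c_1).
\end{equation}
In this language, \cite[Section 3.3]{CI} shows that for $d=2$ the positively oriented convex loops form a section over $\calP^0$ on which \eqref{eq:easy} is an equality.

\begin{lemma}\label{lem:extend}
If there is a section with modulus $\omega$ over a dense subset $\calX$ of $\calP^0$, then there is one over $\calP^0$.
\begin{proof}
Given $\mu\in\calP^0$, choose $\mu_n\in\calX$ converging to $\mu$, and let $c_\mu$ be a limit of $c_{\mu_n}$ provided by Lemma \ref{lem:complete}. Its length measure is $\mu$ by \eqref{eq:easy}. The bound passes to the limit because $\omega$ is continuous.
\end{proof}
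\end{lemma}
The finitely supported measures are dense in $\calP^0$, by Carath\'eodory's theorem applied on each cell of a fine partition. So are the measures with smooth positive densities, by convolution with zonal kernels.

\section{Every section loses regularity}\label{sec:lower}
In this section we prove that \eqref{eq:test} is necessary. There are three steps. First, we attach to each loop the joint distribution of two nearby tangents, and show that it is stable for $\dS$, uniformly in how close the two points are. Second, we move a Cantor measure along closed paths that exchange its pieces, and deduce that this distribution is nearly invariant under the exchanges. Third, we compare this invariance with the fact that sufficiently close points of a fixed loop have nearly equal tangents.

\subsection{Stability of pairs of tangents}
Let $c$ be a loop of unit length, and let $T$ be the tangent of its arc-length parametrization. For $\lambda>0$, we denote by $Q_\lambda(c)$ the law of $(T(u),T(u+v))$, where $u$ is uniform on $\T$ and $v$ is independent of $u$ with density $\lambda e^{-\lambda v}$ on $(0,\infty)$. This probability measure on $\bS\times\bS$ does not change when $c$ is reparametrized.

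\begin{lemma}\label{lem:stable}
Let $c_0,c_1$ be loops of unit length with $\dS(c_0,c_1)\le\eps$. Let $\rho>0$, and let $E,F\subset\bS\times\bS$ be Borel sets such that $(x',y')\in F$ whenever $(x,y)\in E$ and $x',y'\in\supp\mu_{c_1}$ satisfy $|x-x'|\le\rho$ and $|y-y'|\le\rho$. Then, for all $a,\lambda>0$,
\[
    \sqrt{a^2+Q_\lambda(c_0)(E)}\le\sqrt{a^2+Q_\lambda(c_1)(F)}+4\eps+\frac{4\eps^2}{a\rho^2}.
\]
\begin{proof}
The right-hand side is continuous in $\eps$, so after a reparametrization we may assume $\|\Phi(c_0)-\Phi(c_1)\|_{L^2}\le\eps$. Write $f_i=\sqrt{|c_i'|}$ and $T_i=T_{c_i}$. Using \eqref{eq:angle},
\begin{equation}\label{eq:polar}
    \|f_0-f_1\|_{L^2}\le\eps,\qquad\int_\T|T_0-T_1|^2f_1^2\dd s\le4\eps^2 .
\end{equation}
For an almost everywhere positive $f\in L^2(\T)$, define on $\T\times(0,\infty)$ the function
\[
    \Psi_f(s,h):=\sqrt\lambda\,f(s)f(s+h)\exp\Big(-\frac\lambda2\int_s^{s+h}f^2\Big).
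\]
The substitution $u=\int_0^sf^2$, $v=\int_s^{s+h}f^2$ transforms $\Psi_f^2\dd s\dd h$ into $\lambda e^{-\lambda v}\dd u\dd v$, with $u$ ranging over a circle of length $\|f\|_{L^2}^2$. In particular, $\Psi_{f_i}^2$ is a probability density. Under it, both $s$ and $s+h$ have density $f_i^2$ on $\T$, and $(T_i(s),T_i(s+h))$ has law $Q_\lambda(c_i)$.

We claim that $\|\Psi_{f_0}-\Psi_{f_1}\|_{L^2}\le4\eps$. For $\tau\in[0,1]$ put $f=(1-\tau)f_0+\tau f_1$ and $g=(f_1-f_0)/f$. Regarded as a function of $u$, $g$ has norm $\|g\|_{L^2(\mathrm{d}u)}=\|f_1-f_0\|_{L^2}\le\eps$. In the variables $(u,v)$ associated with $f$, the logarithmic derivative of $\Psi_f(s,h)$ is
\[
    \frac{\partial_\tau\Psi_f}{\Psi_f}=g(u)+g(u+v)-\lambda\int_u^{u+v}g .
\]
The first two terms have norm at most $\eps$ in $L^2(\lambda e^{-\lambda v}\dd u\dd v)$. The squared norm of the third is at most $\eps^2\int_0^\infty\lambda^3v^2e^{-\lambda v}\dd v=2\eps^2$. Hence $\|\partial_\tau\Psi_f\|_{L^2}\le(2+\sqrt2)\eps$, and integrating in $\tau$ proves the claim.

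Let $A=\{(s,h):(T_0(s),T_0(s+h))\in E\}$. By the claim and the triangle inequality,
\[
    \sqrt{a^2+Q_\lambda(c_0)(E)}\le\Big(a^2+\int_A\Psi_{f_1}^2\Big)^{1/2}+4\eps .
\]
At almost every point of $A$, either $(T_1(s),T_1(s+h))\in F$, or $|T_0-T_1|>\rho$ at one of $s$ and $s+h$. Chebyshev's inequality and \eqref{eq:polar} give $\int_A\Psi_{f_1}^2\le Q_\lambda(c_1)(F)+8\eps^2/\rho^2$. We conclude with $\sqrt{a^2+x+y}\le\sqrt{a^2+x}+y/(2a)$ for $x,y\ge0$.
\end{proof}
\end{lemma}

\subsection{Exchanging the pieces of a Cantor measure}
For $z\in\mathbb C\cong\R^2$ with $|z|\le1/3$, let $\Theta(z):=(z,\sqrt{1-|z|^2},0,\dots,0)\in\bS$. On this disk,
\[
    |z-z'|\le|\Theta(z)-\Theta(z')|\le\tfrac{11}{10}|z-z'|,\qquad|\Theta(z)+\Theta(z')|\ge1 .
\]
Let $\Xi$ be the set of sequences $\xi=(\xi_0,\xi_1,\dots)$ with entries $\pm1$, carrying the uniform product measure. The map
\[
    x(\xi):=\xi_0\,\Theta(z(\xi)),\qquad z(\xi):=\sum_{j\ge1}\xi_jr_j,
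\]
is a continuous injection of $\Xi$ into $\bS$. We denote by $\mu_*$ the image of the product measure. It has no atoms, and it lies in $\calP^0$ because it is centrally symmetric.

Assume now that $(c_\mu)$ is a section over $\calP^0$ with modulus $\omega$. Through the map $x$, we regard $Q_\lambda(c_{\mu_*})$ as a probability measure $P_\lambda$ on $\Xi\times\Xi$. For $k\ge0$, set
\[
    D_k:=P_\lambda\big(\xi_j=\xi_j'\text{ for all }j<k,\ \xi_k\ne\xi_k'\big).
\]

\begin{lemma}\label{lem:exchange}
For all $k\ge1$ and $\lambda>0$, it holds $\sqrt{2D_{k+1}}\le\sqrt{D_k}+6000\,\eta_k$.
\begin{proof}
Write $r=r_k$ and $\eta=\eta_k$. Decompose $z=p+b+e$, where $p(\xi)=\sum_{1\le j<k}\xi_jr_j$, $b(\xi)=\xi_kr+\xi_{k+1}r/4$, and $|e(\xi)|\le r/12$. The values of $b$ are
\[
    b_1=-\tfrac54r,\qquad b_2=-\tfrac34r,\qquad b_3=\tfrac34r,\qquad b_4=\tfrac54r .
\]
Fix $i\in\{2,3\}$. For $\theta\in[0,\pi]$, rotate $b_i$ and $b_{i+1}$ in $\mathbb C$ by the angle $\theta$ about their midpoint, and keep the other two values fixed. The four points stay in the disk of radius $5r/4$ about $0$, at mutual distance at least $r/2$. Let $b_\theta(\xi)$ be the new position of $b(\xi)$, and define
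\[
    z_\theta:=p+b_\theta+e,\qquad x_\theta(\xi):=\xi_0\,\Theta(z_\theta(\xi)).
\]
This makes sense because $|b_\theta+e|\le\frac43r=\sum_{j\ge k}r_j$, so that $|z_\theta|\le1/3$. Distinct values of $p$ differ by at least $8r$, and $r/2-2r/12=r/3$. Therefore
\begin{equation}\label{eq:sep}
    |x_\theta(\xi)-x_\theta(\xi')|\ge r/3\qquad\text{unless }\xi_j=\xi_j'\text{ for all }j\le k+1 .
\end{equation}
The image $\mu_\theta$ of the product measure under $x_\theta$ belongs to $\calP^0$. Moreover $x_\pi=x\circ g_i$, where $g_i$ is the involution of $\Xi$ that acts on the digits $(\xi_k,\xi_{k+1})$ by exchanging $b_i$ and $b_{i+1}$. Since $g_i$ preserves the product measure, $\mu_0=\mu_\pi=\mu_*$.

Divide $[0,\pi]$ into $r^{-2}$ equal steps. In a step from $\theta$ to $\theta'$, each point $x_\theta(\xi)$ moves by at most $\frac{11}{10}\cdot\frac34r\cdot\pi r^2\le3r^3$. Thus $\calU(\mu_\theta,\mu_{\theta'})\le3r^3$ and
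\[
    \dS(c_{\mu_\theta},c_{\mu_{\theta'}})\le\omega(3r^3)\le3\eta r^2 .
\]
Let $\calE\subset\Xi\times\Xi$ depend only on the digits of index at most $k+1$, and let $E_\theta$ be its image under $x_\theta\times x_\theta$. As $r\le1/4$, we have $r/8+3r^3<r/3$. By \eqref{eq:sep}, Lemma \ref{lem:stable} applies with $E=E_\theta$, $F=E_{\theta'}$, $\rho=r/8$, $\eps=3\eta r^2$ and $a=\eta$. Its error term is $(12+2304)\eta r^2$. Adding up the $r^{-2}$ steps, and letting $g_i$ act on both components of a pair, we get
\begin{equation}\label{eq:invariance}
    \sqrt{P_\lambda(\calE)}\le\sqrt{\eta^2+P_\lambda(g_i\calE)}+2316\,\eta\le\sqrt{P_\lambda(g_i\calE)}+2317\,\eta .
\end{equation}

For $l\in\{2,3,4\}$, let $\calE_l$ be the event that $\xi_j=\xi_j'$ for all $j<k$ and that $\{b(\xi),b(\xi')\}$ is either $\{b_1,b_l\}$ or its complement in $\{b_1,\dots,b_4\}$. Then
\[
    P_\lambda(\calE_2)=D_{k+1},\qquad P_\lambda(\calE_3)+P_\lambda(\calE_4)=D_k,\qquad g_2\calE_2=\calE_3,\qquad g_3\calE_3=\calE_4 .
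\]
By \eqref{eq:invariance}, $\sqrt{D_{k+1}}$ is at most $\sqrt{P_\lambda(\calE_3)}+2317\eta$, and also at most $\sqrt{P_\lambda(\calE_4)}+2\cdot2317\eta$. The triangle inequality in $\R^2$ yields $\sqrt{2D_{k+1}}\le\sqrt{D_k}+2317\sqrt5\,\eta$.
\end{proof}
\end{lemma}
The rotations above are the only place where $d\ge3$ is needed.

\subsection{Necessity of the integral condition}
\begin{proposition}\label{prop:lower}
If there is a section with modulus $\omega$ over a dense subset of $\calP^0$, then \eqref{eq:test} holds.
\begin{proof}
By Lemma \ref{lem:extend} we can assume that the section is defined over $\calP^0$. Fix $m\ge1$. Taking $\ell^2$ norms over $k\ge m$ in Lemma \ref{lem:exchange} and using $\sum_kD_k\le1$, we obtain
\begin{equation}\label{eq:tail}
    \Big(2\sum_{k>m}D_k\Big)^{1/2}\le1+6000\Big(\sum_{k\ge m}\eta_k^2\Big)^{1/2}\qquad\text{for every }\lambda>0.
\end{equation}
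Let $T$ be the arc-length tangent of $c_{\mu_*}$. Its level sets are null because $\mu_*$ has no atoms, so $P_\lambda(\xi=\xi')=0$. Hence $\sum_{k>m}D_k$ is the probability that $T(u)$ and $T(u+v)$ have the same digits $\xi_0,\dots,\xi_m$. These digits form a measurable function on $\T$ with finitely many values. By continuity of translations in $L^1$, this probability tends to $1$ as $\lambda\to\infty$. So \eqref{eq:tail} gives
\[
    \sum_{k\ge m}\eta_k^2\ge\Big(\frac{\sqrt2-1}{6000}\Big)^2\qquad\text{for every }m,
\]
and the series diverges.
\end{proof}
\end{proposition}

\section{Almost isometric sections exist}\label{sec:upper}
We now construct a section for every modulus not excluded by Proposition \ref{prop:lower}. The idea is to cut a measure into an ordered list of pieces with small supports, to cut each piece again, and so on. In the limit, the list becomes the tangent of a loop. We first define the distance in which such lists are compared. We then design a cutting rule at a single scale for which both options described in the introduction, stretching and mismatching, are available. Finally we average over scales and iterate.

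\subsection{Chains of measures}
\begin{definition}
A \emph{chain} is a finite sequence $\bfm=(m_l)_l$ in $\calM_+$, and its mass is $\|\bfm\|=\sum_l\|m_l\|$. An \emph{alignment} of two finite sequences is a set $\calA$ of pairs of indices $(l,l')$ that is the graph of a strictly increasing partial map. For two chains we put
\[
    \calD^2(\bfm,\bfm'):=\|\bfm\|+\|\bfm'\|-2\max_{\calA}\sum_{(l,l')\in\calA}\langle m_l,m'_{l'}\rangle .
\]
\end{definition}
Equivalently, an alignment is charged $\calU^2(m_l,m'_{l'})$ for each of its pairs, plus the mass of every unpaired entry, and $\calD^2$ is the smallest total charge. It follows that $\calD^2$ is subadditive under concatenation, that $\calD^2(p\bfm,p\bfm')=p\calD^2(\bfm,\bfm')$ for $p\ge0$, and that $\calD=\calU$ on chains with one entry.

\begin{definition}
A \emph{splitting} is a finite sequence $\bff=(f_l)_l$ of nonnegative continuous functions on $\bS$ with sum $1$. Its \emph{mesh} is the largest diameter of their supports. We write $\bff\mu$ for the chain $(f_l\mu)_l$, and $\bff\bfm$ for the concatenation of the chains $\bff m_1,\bff m_2,\dots$
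\end{definition}

An alignment has to respect the order of the entries. The next lemma shows that this constraint nearly disappears if each entry is divided into many suitably weighted and suitably ordered copies. Its proof is in Appendix \ref{app:words}.

\begin{lemma}\label{lem:weights}
For every $n\ge1$ and $\eps>0$ there is a finite sequence $(i_l,\tau_l)_l$ in $\{1,\dots,n\}\times(0,1]$, with $\sum_{l:\,i_l=i}\tau_l=1$ for each $i$, that has the following property. For all nonnegative $n\times n$ matrices $(a_{ij})$, $(b_{ij})$ with $\sum_ja_{ij}=1$ for each $i$ and $\sum_ib_{ij}=1$ for each $j$, there is an alignment $\calA$ of the sequence with itself such that
\[
    \sum_{(l,l')\in\calA:\ i_l=i,\ i_{l'}=j}\sqrt{\tau_l\tau_{l'}}\ \ge\ \sqrt{a_{ij}b_{ij}}-\eps\qquad\text{for all }i,j .
\]
\end{lemma}

\subsection{Splitting at one scale}
\begin{proposition}\label{prop:one}
There is a constant $C_d$, depending only on $d$, with the following property. For every $r\in(0,1]$ there is a splitting $\bff_r$ of mesh at most $r$ such that, for all $\mu,\nu\in\calM_+$,
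\[
    \calD(\bff_r\mu,\bff_r\nu)\le\delta+C_d\min\Big\{\frac\delta r,\ \big(r\delta\sqrt M\big)^{1/2}\Big\},\qquad\delta:=\calU(\mu,\nu),\quad M:=\|\mu\|+\|\nu\| .
\]
\begin{proof}
Let $x_1,\dots,x_n$ be a maximal $r/4$-separated subset of $\bS$, and put $\psi_i(x)=(r/2-|x-x_i|)_+$. At each point, the vector $\psi=(\psi_i)_i$ has norm at least $r/4$ and at most $5^d$ nonzero entries. Thus the components of $\chi:=\psi/|\psi|$ have supports of diameter at most $r$, and
\[
    \sum_i\chi_i^2=1,\qquad|\chi(x)-\chi(y)|\le\frac\Lambda r|x-y|,\qquad\Lambda:=8\sqrt{2\cdot5^d}.
\]
Take $(i_l,\tau_l)_l$ from Lemma \ref{lem:weights} with $\eps=r^4/n$, and define $\bff_r:=(\tau_l\chi_{i_l}^2)_l$. Given $\mu,\nu$, set $\mu_i=\chi_i^2\mu$ and $\nu_i=\chi_i^2\nu$, and let $\gamma\in\Gamma(\mu,\nu)$ be optimal. We compare the two chains in two ways.

\emph{Stretching.} Align each index with itself. The image of $\gamma$ under $(X,Y)\mapsto(\chi_i(\hat X)X,\chi_i(\hat Y)Y)$ lies in $\Gamma(\mu_i,\nu_i)$. By \eqref{eq:angle},
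\[
    \Big(\sum_i|\chi_i(\hat X)X-\chi_i(\hat Y)Y|^2\Big)^{1/2}\le|X-Y|+|X|\,|\chi(\hat X)-\chi(\hat Y)|\le\Big(1+\frac{2\Lambda}r\Big)|X-Y| .
\]
Consequently,
\begin{equation}\label{eq:stretch}
    \calD(\bff_r\mu,\bff_r\nu)\le\Big(\sum_i\calU^2(\mu_i,\nu_i)\Big)^{1/2}\le\delta+2\Lambda\frac\delta r .
\end{equation}

\emph{Mismatching.} For $x,y\in\bS$, let $(\pi_{ij}(x,y))$ be the maximal coupling of the probability vectors $u_i=\chi_i^2(x)$ and $v_j=\chi_j^2(y)$. That is, $\pi_{ii}=\min\{u_i,v_i\}$, and $\pi_{ij}=(u_i-v_i)_+(v_j-u_j)_+/\sum_k(u_k-v_k)_+$ for $i\ne j$, with $0/0=0$. Then
\begin{equation}\label{eq:offdiag}
    \sum_{i\ne j}\pi_{ij}(x,y)=\frac12\sum_i|\chi_i^2(x)-\chi_i^2(y)|\le\frac\Lambda r|x-y| .
\end{equation}
Let $\mu_{ij},\nu_{ij}$ be the homogeneous marginals of $\pi_{ij}(\hat X,\hat Y)\gamma$. They satisfy
\begin{equation}\label{eq:pieces}
    \sum_j\mu_{ij}=\mu_i,\qquad\sum_i\nu_{ij}=\nu_j,\qquad\sum_{i,j}\calU^2(\mu_{ij},\nu_{ij})\le\delta^2 .
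\end{equation}
Choose matrices as in Lemma \ref{lem:weights} with $a_{ij}\|\mu_i\|=\|\mu_{ij}\|$ and $b_{ij}\|\nu_j\|=\|\nu_{ij}\|$. Using the alignment given by that lemma, together with \eqref{eq:bracket} and $2\sum_{i,j}\langle\mu_i,\nu_j\rangle\le nM$, we find
\begin{equation}\label{eq:free}
    \calD^2(\bff_r\mu,\bff_r\nu)\le M-2\sum_{i,j}\big(\sqrt{a_{ij}b_{ij}}-\eps\big)\langle\mu_i,\nu_j\rangle\le\sum_{i,j}\calU^2(a_{ij}\mu_i,b_{ij}\nu_j)+r^4M .
\end{equation}
It remains to replace $a_{ij}\mu_i$ by $\mu_{ij}$. These two measures have the same mass and are concentrated on $\supp\chi_i$. Their differences $\sigma_{ij}=\mu_{ij}-a_{ij}\mu_i$ satisfy $\|\sigma_{ij}\|\le2\|\mu_{ij}\|$ and $\sum_j\sigma_{ij}=0$. The latter bounds the diagonal term by the others, so $\sum_j\|\sigma_{ij}\|\le4\sum_{j\ne i}\|\mu_{ij}\|$. By \eqref{eq:tv}, \eqref{eq:offdiag}, \eqref{eq:angle} and Cauchy--Schwarz,
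\[
    \sum_{i,j}\calU^2(\mu_{ij},a_{ij}\mu_i)\le2r^2\sum_{i\ne j}\|\mu_{ij}\|\le2\Lambda r\int|X|^2|\hat X-\hat Y|\dd\gamma\le4\Lambda r\delta\sqrt M .
\]
The same bound holds for $\sum_{i,j}\calU^2(\nu_{ij},b_{ij}\nu_j)$. Combining these with \eqref{eq:pieces} and \eqref{eq:free}, by the triangle inequality for $\calU$ and Minkowski's inequality, gives
\begin{equation}\label{eq:mismatch}
    \calD(\bff_r\mu,\bff_r\nu)\le\delta+4\big(\Lambda r\delta\sqrt M\big)^{1/2}+r^2\sqrt M .
\end{equation}

If $\delta\le r^3\sqrt M$, the minimum in the statement is $\delta/r$ and we use \eqref{eq:stretch}. Otherwise it is $(r\delta\sqrt M)^{1/2}$, which is then at least $r^2\sqrt M$, and we use \eqref{eq:mismatch}.
\end{proof}
\end{proposition}

\subsection{Averaging over scales}
For chains of unit mass at distance $t$, the squared error made at scale $r_k$ will be bounded by a multiple of
\[
    e_k(t):=\min\{t^2/r_k^2,\ r_kt\}.
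\]
This function is comparable to $t^{4/3}$ only for $t$ near $r_k^3$, so the error can be diluted by spreading the mass over many scales. The following lemma, proved in Appendix \ref{app:scales}, is the only step of the construction that uses \eqref{eq:test}.

\begin{lemma}\label{lem:scales}
Let $\omega$ be a modulus satisfying \eqref{eq:test}, and let $\kappa,\rho>0$. There is a finitely supported probability vector $(p_k)$ on $\{k\ge1:r_k\le\rho\}$ such that $\sum_kp_ke_k(t)\le\kappa^2\omega(t)^2$ for all $t\ge0$.
\end{lemma}

\begin{proposition}\label{prop:stage}
Let $\omega$ be a modulus satisfying \eqref{eq:test}, and let $\kappa,\rho>0$. There are a splitting $\bff$ of mesh at most $\rho$ and a constant $L\ge1$ such that, for all chains $\bfm,\bfm'$ of unit mass,
\[
    \calD(\bff\bfm,\bff\bfm')\le\min\{Lt,\ t+\kappa\,\omega(t)\},\qquad t:=\calD(\bfm,\bfm').
\]
\begin{proof}
Take $(p_k)$ from Lemma \ref{lem:scales}, with $\kappa/(\sqrt2C_d)$ in place of $\kappa$. Let $\bff$ be the concatenation of the finitely many sequences $p_k\bff_{r_k}$ with $p_k>0$.

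Fix an optimal alignment $\calA$ of $\bfm$ and $\bfm'$, and let $u$ be the total mass of the unpaired entries. For $\alpha=(l,l')\in\calA$, put $\delta_\alpha=\calU(m_l,m'_{l'})$ and $M_\alpha=\|m_l\|+\|m'_{l'}\|$. Then $t^2=u+\sum_\alpha\delta_\alpha^2$ and $\sum_\alpha M_\alpha\le2$. For each $\alpha$ and $k$, align $p_k\bff_{r_k}m_l$ optimally with $p_k\bff_{r_k}m'_{l'}$, and leave everything else unpaired. Proposition \ref{prop:one} gives
\[
    \calD^2(\bff\bfm,\bff\bfm')\le u+\sum_{\alpha,k}p_k(\delta_\alpha+C_dR_{\alpha k})^2,\qquad R_{\alpha k}^2:=\min\big\{\delta_\alpha^2/r_k^2,\ r_k\delta_\alpha\sqrt{M_\alpha}\big\}.
\]
By Cauchy--Schwarz, $\sum_\alpha R_{\alpha k}^2\le2e_k(t)$. Minkowski's inequality then yields
\[
    \calD(\bff\bfm,\bff\bfm')\le t+C_d\Big(2\sum_kp_ke_k(t)\Big)^{1/2}.
\]
This is at most $t+\kappa\omega(t)$, and also at most $Lt$ with $L=1+C_d(2\sum_kp_kr_k^{-2})^{1/2}$.
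\end{proof}
\end{proposition}

\subsection{Characterization result}\label{sec:main}
Iterating Proposition \ref{prop:stage} produces the section, and together with Proposition \ref{prop:lower} this proves our main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$, and let $\omega$ be a modulus, so that $\omega(t)/t$ is nonincreasing and $\omega(t)/\sqrt t$ is nondecreasing. The following are equivalent.
\begin{enumerate}
    \item $\displaystyle\int_0^1\omega(t)^2\,t^{-7/3}\dd t=\infty$.
    \item For some $C>0$, there is a section with modulus $C\omega$ over a dense subset of $\calP^0$.
    \item For every $\eps>0$, there is a section over $\calP^0$ that assigns polygons to finitely supported measures and satisfies
    \[
        \calU(\mu,\nu)\le\dS(c_\mu,c_\nu)\le\calU(\mu,\nu)+\eps\,\omega\big(\calU(\mu,\nu)\big)\qquad\text{for all }\mu,\nu\in\calP^0 .
    \]
\end{enumerate}
\begin{proof}
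Point 3 implies point 2, since $\calU\le\sqrt2$ on $\calP^0$ and $t/\omega(t)$ is bounded on $(0,\sqrt2]$. Point 2 implies point 1 by Proposition \ref{prop:lower}, applied to $C\omega$. Assume now point 1, and fix $\eps>0$.

\emph{The chains.} Using Proposition \ref{prop:stage}, choose successively splittings $\bff^1,\bff^2,\dots$ and constants $L_1,L_2,\dots$ for the parameters
\[
    \rho_j=2^{-j},\qquad\kappa_j=\frac{\eps\,2^{-j}}{L_1\cdots L_{j-1}} .
\]
For $\mu\in\calP^0$, let $\bfm^0(\mu)=(\mu)$ and $\bfm^j(\mu)=\bff^j\bfm^{j-1}(\mu)$. Given $\mu,\nu\in\calP^0$, write $t_j=\calD(\bfm^j(\mu),\bfm^j(\nu))$, so that $t_0=\calU(\mu,\nu)$. We have $t_{j-1}\le L_1\cdots L_{j-1}t_0$, and therefore $t_j\le t_{j-1}+\kappa_j\omega(t_{j-1})\le t_{j-1}+\eps2^{-j}\omega(t_0)$. Summing,
\begin{equation}\label{eq:tj}
    t_j\le t_0+\eps\,\omega(t_0)\qquad\text{for all }j .
\end{equation}

\emph{The loops.} For each $j\ge1$, divide $[0,1)$ into consecutive half-open intervals whose lengths are the masses of the entries of $\bfm^j(\mu)$. These partitions are nested. For $s\in[0,1)$, consider at each level $j$ the entry whose interval contains $s$. The supports of these entries form a decreasing sequence of nonempty compact sets of diameter at most $\rho_j$. Let $T_\mu(s)$ be their common point.

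The map $T_\mu$ is a uniform limit of step functions. On the interval of each entry it takes values in the support of that entry, so testing against continuous functions and letting $j\to\infty$ shows that $(T_\mu)_\#\dd s=\mu$. In particular $\int_0^1T_\mu=0$, and $c_\mu(s):=\int_0^sT_\mu$ is a loop with length measure $\mu$ and $\Phi(c_\mu)=T_\mu$. If $\mu$ is finitely supported, the supports are single points for large $j$, and $c_\mu$ is a polygon.

\emph{The reparametrizations.} Fix $j\ge1$ and an optimal alignment $\calA$ of $\bfm^j(\mu)=(m_l)$ and $\bfm^j(\nu)=(m'_{l'})$. Discard the pairs with $\langle m_l,m'_{l'}\rangle=0$. For a remaining pair, let $I,I'$ be the two intervals, and let $\beta$ be the maximum of $x\cdot y$ over $\supp m_l\times\supp m'_{l'}$. Then
\[
    0<\langle m_l,m'_{l'}\rangle\le\beta\sqrt{|I||I'|},\qquad T_\mu(s)\cdot T_\nu(s')\ge\beta-2\rho_j\quad\text{on }I\times I' .
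\]
Given $\sigma\in(0,1)$, shrink all these intervals about their midpoints by the factor $1-\sigma$, and let $\phi$ map each shrunken $I$ affinely and increasingly onto the shrunken $I'$. The complementary intervals in $[0,1]$ have positive length and correspond to each other in order. On each of them, extend $\phi$ by two increasing affine pieces, one almost horizontal and one almost vertical, so that the total integral of $\sqrt{\phi'}$ over the complementary intervals is at most $\sigma$. This defines $\phi\in\Pi$. Since $\sum\sqrt{|I||I'|}\le1$,
\[
    \int_0^1T_\mu\cdot(T_\nu\circ\phi)\sqrt{\phi'}\dd s\ge(1-\sigma)\sum_{(l,l')\in\calA}\langle m_l,m'_{l'}\rangle-2\rho_j-\sigma .
\]
Letting $\sigma\to0$, we obtain $\dS^2(c_\mu,c_\nu)\le t_j^2+4\rho_j$. The upper bound in point 3 follows from \eqref{eq:tj} as $j\to\infty$, and the lower bound is \eqref{eq:easy}.
\end{proof}
\end{theorem}

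\begin{corollary}
Let $d\ge3$, $\alpha>0$ and $\beta\in\R$. There is an $\alpha$-H\"older section over $\calP^0$ if and only if $\alpha\le2/3$. There is a section whose modulus of continuity is $O(t^{2/3}|\log t|^{-\beta})$ as $t\to0$ if and only if $\beta\le1/2$. The same statements hold over any dense subset of $\calP^0$.
\begin{proof}
As $\calU$ and $\dS$ are bounded for unit mass and length, only small distances matter, and it suffices to consider $\alpha\in[1/2,1]$. Then $t^\alpha$ is a modulus. So is the function equal to $t^{2/3}|\log t|^{-\beta}$ on a small interval $(0,t_*]$ and continued by a multiple of $t^{2/3}$. Near zero, the integrands in \eqref{eq:test} are $t^{2\alpha-7/3}$ and $t^{-1}|\log t|^{-2\beta}$.
\end{proof}
\end{corollary}

In particular, if a class of loops in $\R^3$ realizes the length measures of all closed polygons, then $\dS$ is not bounded on it by any multiple of $\calU$. This failure cannot be detected on finitely many measures.

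\begin{corollary}
Let $d\ge3$ and $\eps>0$, and let $\mu_1,\dots,\mu_n\in\calM_+$ be nonzero measures with vanishing first moment. There are loops $c_i$ with length measures $\mu_i$ such that
\[
    \calU(\mu_i,\mu_j)\le\dS(c_i,c_j)\le(1+\eps)\,\calU(\mu_i,\mu_j)\qquad\text{for all }i,j,
\]
and $c_i$ is a polygon whenever $\mu_i$ is finitely supported.
\begin{proof}
For probability measures, apply point 3 of Theorem \ref{thm:main} with $\omega(t)=t^{2/3}$ and a constant that is small compared with the least nonzero distance. The general case follows by scaling the loops. Indeed, for $\mu,\nu\in\calP^0$ and $a,b>0$, \eqref{eq:bracket} gives $\calU^2(a\mu,b\nu)=(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\calU^2(\mu,\nu)$. Since $\Phi(ac)=\sqrt a\,\Phi(c)$, the same identity holds for $\dS^2$ and loops of unit length.
\end{proof}
\end{corollary}

\appendix
\section{Words that are almost invariant under permutations}\label{app:words}
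In this appendix we prove Lemma \ref{lem:weights}. For two words $v,w$ of the same length $\ell$, let $\bar f(v,w)=1-\ell'/\ell$, where $\ell'$ is the length of a longest common subsequence. This is the metric of Feldman \cite{Fel}. The first lemma is a finite version of the argument used in \cite{ORW} to show that transformations are loosely Bernoulli: a fixed fraction of what is still unmatched can always be matched at the next scale.

\begin{lemma}\label{lem:words}
For every finite alphabet and every $\eps>0$, there is a nonempty word $w$, containing all letters equally often, such that $\bar f(gw,w)\le\eps$ for every permutation $g$ of the alphabet, acting letter by letter.
\begin{proof}
Let $h_0=\mathrm{id},h_1,\dots,h_{J-1}$ be all the permutations, and put $\Delta(w)=\max_g\bar f(gw,w)$. Note that $\bar f(gw,hw)\le\Delta(w)$ for all $g,h$. Given $w$ and $R\ge1$, let $w'$ consist of $R$ copies of the concatenation $(h_0w)(h_1w)\cdots(h_{J-1}w)$. It has $RJ$ blocks and contains all letters equally often.

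Let $g=h_s$. Compare each block of $gw'$ with the block of $w'$ lying $s$ places further to the right. Fewer than $J$ blocks of $gw'$ have no partner. The $R$ blocks $gh_0w$ all have partners, and coincide with them. Each of the remaining pairs of blocks is at distance at most $\Delta(w)$. Hence
\[
    \Delta(w')\le\Big(1-\frac1J\Big)\Delta(w)+\frac1R .
\]
Starting from one letter and iterating with $R\ge2J/\eps$, we reach $\Delta\le\eps$ after finitely many steps.
\end{proof}
\end{lemma}

The second ingredient is that the weights $1/h$, $1\le h\le N$, are almost invariant under dilations of $h$, as in \cite{vDH}.

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Choose an integer $K$ with $2/\sqrt K\le\eps/4$. Writing $H_N=\sum_{h\le N}1/h$, choose then $N$ so large that
\[
    \vartheta:=\frac1{H_N}\sum_{1\le u\le N/K}\frac1{u+K}\ge1-\frac\eps4 .
\]
Let $w=(w_l)_l$ be given by Lemma \ref{lem:words} for the alphabet $\{1,\dots,n\}\times\{1,\dots,N\}$ and the accuracy $\eps/(2nN)$. Let $m$ be the number of occurrences of each letter. If $w_l=(i,h)$, set $i_l=i$ and $\tau_l=1/(mhH_N)$. Then $\sum_{l:\,i_l=i}\tau_l=1$ and $\tau_l\le1/m$.

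Given the two matrices, put $\alpha_{ij}=\lfloor Ka_{ij}\rfloor$ and $\beta_{ij}=\lfloor Kb_{ij}\rfloor$. For each $i$, choose disjoint sets $A_{i1},\dots,A_{in}$ of positive integers such that $A_{ij}$ consists of $\alpha_{ij}$ residue classes modulo $K$. For each $j$, choose in the same way disjoint sets $B_{1j},\dots,B_{nj}$, with $B_{ij}$ consisting of $\beta_{ij}$ classes. If $\alpha_{ij}\ge1$, the $u$-th smallest element of $A_{ij}$ satisfies
\[
    A_{ij}(u)\le K\lceil u/\alpha_{ij}\rceil\le\min\{Ku,\ K(u+K)/\alpha_{ij}\},
\]
and similarly for $B_{ij}(u)$. The assignments
\[
    (i,A_{ij}(u))\longmapsto(j,B_{ij}(u)),\qquad\alpha_{ij}\beta_{ij}>0,\quad1\le u\le N/K,
\]
therefore define an injective partial map of the alphabet to itself. Extend it to a permutation $g$.

By the choice of $w$, there is an alignment $\calA$ with $w_{l'}=g(w_l)$ for all $(l,l')\in\calA$ that omits at most $\eps m/2$ indices $l$. Each omitted index would have contributed at most $1/m$ to the sum in the statement. So, when $\alpha_{ij}\beta_{ij}>0$, that sum is at least
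\[
    \frac1{H_N}\sum_{1\le u\le N/K}\frac1{\sqrt{A_{ij}(u)B_{ij}(u)}}-\frac\eps2\ \ge\ \vartheta\,\frac{\sqrt{\alpha_{ij}\beta_{ij}}}K-\frac\eps2 .
\]
The last expression is trivially a lower bound when $\alpha_{ij}\beta_{ij}=0$ as well. Since $1\ge\sqrt{\alpha_{ij}\beta_{ij}}/K\ge\sqrt{a_{ij}b_{ij}}-2/\sqrt K$, the claim follows.
\end{proof}

\section{Selection of the scales}\label{app:scales}
\begin{proof}[Proof of Lemma \ref{lem:scales}]
For $k\ge1$ put $w_k=\min\{1,\eta_k^2\}$, so that $\sum_kw_k=\infty$. We first note that
\begin{equation}\label{eq:single}
    w_ke_k(t)\le\omega(t)^2\qquad\text{for all }t>0 .
\end{equation}
For $t\le r_k^3$ we have $\eta_k^2e_k(t)=t^2\omega(r_k^3)^2/r_k^6$, and we use that $\omega(t)/t$ is nonincreasing. For $t\ge r_k^3$ we have $\eta_k^2e_k(t)=t\,\omega(r_k^3)^2/r_k^3$, and we use that $\omega(t)/\sqrt t$ is nondecreasing.

In order to sum \eqref{eq:single}, we pass to the set $\mathcal K$ of indices $k$ such that $w_j\le2^{|j-k|}w_k$ for all $j$. Given any $k$, let $k^*$ maximize $j\mapsto2^{-|j-k|}w_j$. Then $k^*\in\mathcal K$ by the triangle inequality, and $w_k\le2^{-|k-k^*|}w_{k^*}$. Hence $\sum_kw_k\le3\sum_{k\in\mathcal K}w_k$, and the latter series diverges.

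For $j<k$ in $\mathcal K$, the definition of $\mathcal K$ and $r_k=4^{-k}$ give
\[
    w_jr_j^{-2}\le8^{-(k-j)}\,w_kr_k^{-2},\qquad w_kr_k\le2^{-(k-j)}\,w_jr_j .
\]
Fix $t>0$. By the first inequality, the terms $w_ke_k(t)$ with $k\in\mathcal K$ and $r_k^3\ge t$ add up to at most twice the last of them. By the second, the terms with $r_k^3<t$ add up to at most twice the first of them. With \eqref{eq:single}, we get $\sum_{k\in\mathcal K}w_ke_k(t)\le4\omega(t)^2$.

Finally, choose a finite set $\mathcal J\subset\{k\in\mathcal K:r_k\le\rho\}$ with $W:=\sum_{k\in\mathcal J}w_k\ge4/\kappa^2$, and let $p_k=w_k/W$ for $k\in\mathcal J$.
\end{proof}

\end{document}
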